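# Optimal Transport Approximation by Cross-Hatching: an Iterated Logarithm and the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a smooth positive density on the square can be drawn with $n$ straight strokes of equal width, taken in $k\ge2$ prescribed directions. Under a nondegeneracy condition, the optimal $W_2$ error is asymptotic to $C\sqrt{\log\log n}/n$, and we compute $C$. The constant involves the golden ratio for two directions and the $k$-bonacci number in general. With a single direction the error is of strictly larger order. If each stroke has its own width, the optimal order is $1/n$. For comparison, $n$ dots give an error of order $n^{-1/2}$.

## 1 Introduction

Let $\mu$ be a probability measure with density $\rho$ on $\Omega=[0,1]^2$, seen as a gray-scale picture. De Gournay, Kahn, Lebrat and Weiss [1] study numerically the problem
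$$\inf_{\nu\in\mathcal M}W_2(\nu,\mu),\tag{1}$$
where $\mathcal M$ is a set of structured measures. They render one picture with dots (stippling), with a curve (curvling) and with segments (dashing). With $n$ dots, the value of (1) is of order $n^{-1/2}$. A segment has only twice as many parameters as a dot. How much better can $n$ segments do, when they are all drawn with the same pen?

We answer this question for cross-hatching, where the strokes follow finitely many prescribed directions. For example, take horizontal and vertical strokes and $\rho(x)=\frac45(1+x_1x_2)$. The best error $e_n$ then satisfies
$$e_n^2\sim\frac{4\pi^2}{405\,\log\frac{1+\sqrt5}{2}}\;\frac{\log\log n}{n^2}.\tag{2}$$

### 1.1 Contributions

- An asymptotic formula, with its exact constant, for every finite set of at least two directions.
- A randomized construction attaining it, made of about $\log\log n$ superposed coats of hatching.
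- A matching lower bound, which assumes nothing about the lengths or positions of the strokes.
- The optimal order $1/n$ for segments with free widths and free directions.
- A proof that one direction is strictly worse than two.

### 1.2 Related works

#### 1.2.1 Approximation by structured measures

**Points.** The exact asymptotics for atomic measures is Zador's theorem, see [2]. Theorem 1 below is a counterpart for strokes.

**Curves.** Rates for parameterized curves appear in [3]. Mosconi and Tilli [4] treat connected sets of large length $L$ carrying an arbitrary mass distribution, for which the planar error is of order $1/L$. Uniform measures on connected sets are studied in [5]. These models do not count straight pieces.

**Segments.** The paper [6] computes optimal transport to polygonal lines and considers both of the weightings used here. Hatching is also a standard rendering technique [7]. We know of no earlier rate for (1) in terms of the number of segments, beyond the $O(n^{-1/2})$ inherited from points.

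#### 1.2.2 Irregularities of distribution

The closest quantitative results concern the Buffon discrepancy of Steinerberger [8], which tests a one-dimensional set of length $L$ against lines. Korsky uses randomly shifted families of parallel lines for that problem [9], as we do in Section 4. For unions of full chords of the disk, he obtains a lower bound of order $\log L$ and an upper bound of order $(\log L)^{3/2}$ [10].

Our lower bound adds orthogonal contributions from many scales, an idea due to Roth [11]. Its combinatorial input is the box theorem of Erdős [12].

#### 1.2.3 Other tools

Replacing $W_2$ by a negative Sobolev norm after smoothing is familiar from random matching [13]; see also [14]. For two directions, the recursion of Section 3 is a relative of Gordon's blending [15]. Sums of piecewise polynomials on overlaid partitions are used for function approximation in [16].

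### 1.3 Paper outline

Section 2 states the results. Sections 3 and 4 prove the upper bound, and Section 5 the lower bound. Section 6 treats the neighboring models. A comparison between $W_2$ and a dual norm is proved in the appendix.

## 2 The approximation framework

### 2.1 Admissible measures

Let $\Theta=\{\theta_1,\dots,\theta_k\}$ be a set of pairwise non-parallel unit vectors. A *stroke* is a segment $S\subset\Omega$ parallel to one of them, and $\mathcal H^1_S$ is its length measure. Strokes may overlap. We set
$$\mathcal M_{\Theta,n}=\Big\{\frac1L\sum_{i=1}^{n'}\mathcal H^1_{S_i}\ :\ n'\le n,\ L=\sum_{i=1}^{n'}|S_i|>0\Big\},\qquad e_n=\inf_{\nu\in\mathcal M_{\Theta,n}}W_2(\nu,\mu).$$
We write $e_n^{\rm free}$ for the infimum over all probability measures $\sum_{i\le n}w_i\mathcal H^1_{S_i}$, with arbitrary weights $w_i\ge0$ and arbitrary segments in $\Omega$.

**Assumption 1.** The density $\rho$ is positive on $\Omega$ and is the restriction of a $C^k$ function on $\mathbb R^2$.

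Put $D\rho=\partial_{\theta_1}\cdots\partial_{\theta_k}\rho$. For $k\geq2$, let $\varphi_k\in(1,2)$ be the solution of $\sum_{i=1}^k\varphi_k^{-i}=1$, so that $\varphi_2$ is the golden ratio. Finally, let
$$\kappa=\inf\Big\{\frac12\sum_{i=1}^k\|\partial_{\theta_i}\rho_i\|_{TV(\mathbb R^2)}\ :\ \rho_i\ge0,\ \sum_i\rho_i=\rho\,1_\Omega\Big\}.\tag{3}$$
The total variation counts endpoints. Thus $\kappa\in(0,\infty)$ is the least number of strokes per unit length needed to reproduce $\rho$ in the continuum limit.

### 2.2 Main results

**Theorem 1.** *Let $k\ge2$. Under Assumption 1, if $D\rho\neq0$ almost everywhere, then*
$$\lim_{n\to\infty}\frac{n^2e_n^2}{\log\log n}=\frac{\kappa^2}{12\log\varphi_k}\int_\Omega\frac{dx}{\rho(x)}.$$
*The corresponding bound on the upper limit holds without the condition on $D\rho$.*

**Theorem 2.** *Under Assumption 1, the following statements hold.*

1. *If $\rho$ is $C^2$, then $e_n^{\rm free}\asymp1/n$.*
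2. *If $D\rho\equiv0$, then $e_n\asymp1/n$.*
3. *If $k=1$ and $D\rho\not\equiv0$, then $e_n\ge c\sqrt{\log n}/(n\log\log n)$ for some $c>0$ and all large $n$.*

For $k\ge2$ and a positive real-analytic density, exactly one of Theorem 1 and Theorem 2(2) applies.

**Remark 1 (The example).** For the density in (2), take the vertical part $\rho_2=\frac25x_1^2$ and the horizontal part $\rho_1=\rho-\rho_2$. Each row of $\rho_1$ is unimodal with its maximum on the diagonal, so the cost in (3) is $\int_0^1\rho(t,t)\,dt=16/15$.

Conversely, half the variation along a row or column dominates the essential supremum there. Averaging $\rho_1+\rho_2$ over a thin strip around the diagonal therefore gives $\kappa\ge16/15$. Since $\int1/\rho=5\pi^2/48$, we obtain (2).

### 2.3 Overall strategy

The following count explains the formula. Suppose that the ink has weight $1/L$ per unit length. A coat of darkness $a$ made of strokes of length $\ell$ uses about $La/\ell$ strokes, so we can afford $\ell$ slightly larger than $a$. Its rounding error is a sawtooth, which adds $\frac1{12L^2}\int1/\rho$ to $W_2^2$ *however faint the coat is*.

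After $k$ coats in different directions, the remaining darkness can be made as small as the product of their stroke lengths. This leads to
$$\ell_j\approx\ell_{j-1}\cdots\ell_{j-k}.$$
Hence $\log(1/\ell_j)$ grows like $\varphi_k^j$, and $\log\log L/\log\varphi_k$ coats are used.

Three questions remain.

- **$\rho$-step:** How is the density split into such coats?
- **$\nu$-step:** How are the coats turned into strokes?
- **Lower bound:** Why must every drawing pay for as many coats?

## 3 Splitting the density into coats: $\rho$-step

**Definition 1 (Patch).** A patch is a function $g(x)=1_P(x)\,p(x\cdot\theta^\perp)$. Here $P\subset\Omega$ is a convex polygon, $\theta\in\Theta$, and $p\ge0$ is a bounded measurable function vanishing outside the projection of $P$. The *flux* of $g$ is $\int_{\mathbb R}p$.

In Sections 3 and 4, we assume $k\ge2$ and fix $\varepsilon\in(0,1/4)$ and $q\in(1,\varphi_k)$. Constants may depend on $\rho,\Theta,\varepsilon,q$. Dependence on the small dyadic parameter $\ell$ is shown by a subscript. We let $\mathcal G_\ell$ be nested dyadic square grids of side $\ell$, with axes parallel to no element of $\Theta$.

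### 3.1 The first coat

**Proposition 1.** *For small $\ell$, there are a partition $\mathcal P_0$ of $\Omega$ and a function $u_0$ with the following properties.*

- *The partition is cut out by $\mathcal G_\ell$ and by $O(1/\ell)$ lines with directions in $\Theta$.*
- *On each cell, $u_0$ is $C^k$ and $|\nabla^du_0|\le C\ell^{k-d}$ for $0\le d\le k$.*
- *For every $c\in[0,\ell]$, the function $\rho-u_0-c$ is a sum of $O(\ell^{-2})$ patches. Their total flux is at most $\kappa+\varepsilon$, and each has $O(1)$ edges.*

*Proof.* *Smoothing.* Take an almost optimal decomposition in (3). Dilate it by $1+\delta$ about the center of $\Omega$, mollify at radius $\delta/4$, and restrict to $\Omega$. Restricting a nonnegative compactly supported function to an interval does not increase its variation. The cost is therefore multiplied by at most $1+\delta$.

The resulting smooth functions $\tilde\rho_i$ have a sum $\tilde\rho$ which tends to $\rho$ in $C^1(\Omega)$ as $\delta\to0$. For $\delta\ll\delta'\ll\varepsilon$, the functions
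$$f_i=(1-\delta')\tilde\rho_i+\tfrac1k\big(\rho-(1-\delta')\tilde\rho\big)$$
are positive and $C^k$, sum to $\rho$, and have cost at most $\kappa+\varepsilon/2$. Extend them to a neighborhood of $\Omega$.

*Freezing one variable.* Fix $f=f_i$ and another direction $\theta'\in\Theta$. Use the coordinates $x=t\theta_i+y\theta'$, and round them down to multiples $\bar t,\bar y$ of $\ell$. Write
$$f(t,y)=f(\bar t,y)+\big[f(t,\bar y)-f(\bar t,\bar y)\big]+r_i,\qquad r_i=\int_{\bar t}^t\!\int_{\bar y}^y\partial_t\partial_yf.$$
On each parallelogram of this grid, $r_i=O(\ell^2)$, $\nabla r_i=O(\ell)$, and the derivatives of $r_i$ up to order $k$ are bounded.

Restrict the first two terms to $\Omega$. The first is a step function on lines parallel to $\theta_i$, with variation at most that of $f1_\Omega$ plus $O(\ell)$. The second is a step function on lines parallel to $\theta'$. Its values are $O(\ell)$ and its interior jumps are $O(\ell^2)$, so its variation is $O(\ell)$. Adding a constant $O(\ell)$ makes it nonnegative.

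*The remainder.* Let $\mathcal P_0$ be the overlay of $\mathcal G_\ell$ and these $k$ grids. On each cell, subtract from $\sum_ir_i$ its Taylor polynomial of degree $k-1$ at a point $z$ of the cell. Call the difference $u_0$. It satisfies the stated bounds.

For $d<k$, the powers $((x-z)\cdot\theta_i^\perp)^d$ span the homogeneous polynomials of degree $d$ in $x-z$. The Taylor polynomial is thus a sum of $k$ polynomials in the variables $x\cdot\theta_i^\perp$, each $O(\ell^2)$ on the cell. Adding a common constant $O(\ell^2)$ turns them into patches. Their total flux over all cells is $O(\ell)$.

*Joining the steps.* Subtract $c$ and all the added constants from the term $f_1(\bar t,y)$. It stays positive for small $\ell$. It remains to write each nonnegative step function as a sum of patches.

Suppose that it equals $p_j$, a function of the transverse variable, in the $j$-th strip. Set $p_j=0$ on lines missing the part of that strip inside $\Omega$. For $a\le b$, put on the union of strips $a,\dots,b$, intersected with $\Omega$, the profile
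$$\Big(\min_{a\le j\le b}p_j-\max(p_{a-1},p_{b+1})\Big)_+.$$
This is the layer-cake decomposition into maximal runs. These $O(\ell^{-2})$ patches sum to the step function, and on each line their profiles sum to half its variation. The total flux is at most $\kappa+\varepsilon/2+O(\ell)$. ∎

### 3.2 The fine coats

Choose $\gamma\in(0,1/10]$ with $\sum_{i=1}^kq^{-i}\ge1+\gamma$. Write $\ell=2^{-m_0}$ with $m_0(q-1)\ge1$, and let $L$ be large. Define
$$m_*=\lfloor\tfrac38\log_2L\rfloor,\qquad m_j=\min(\lceil m_0q^j\rceil,m_*),\qquad \ell_j=2^{-m_j}\qquad(j\geq0),$$
and put $m_j=m_0$, $\ell_j=\ell$ for $j<0$. Let $J$ be the first index with $m_{J-1}=m_*$.

For $j\geq0$, the $m_j$ increase strictly until they reach $m_*$, and $m_{j-i}\ge q^{-i}(m_j-1)$. Hence
$$J=\frac{\log\log L}{\log q}+O_\ell(1),\qquad \ell_{j-1}\cdots\ell_{j-k}\le4\ell_j^{1+\gamma},\qquad\sum_{j=1}^J\ell_j^\alpha\le C_\alpha\ell^\alpha\quad(\alpha>0).\tag{4}$$

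Let $\mathcal P_j$ be the overlay of $\mathcal P_0$ and $\mathcal G_{\ell_j}$. It has $O(\ell_j^{-2})$ convex cells, each with $O(1)$ edges. Indices of directions are read modulo $k$.

**Proposition 2.** *There is $C_1\geq1$ such that, with $a_j=C_1\ell_j^{1+\gamma}$, we can write*
$$u_0=g_1+\dots+g_J+u_J$$
*with the following properties.*

- *On each cell of $\mathcal P_j$, $g_j$ is a polynomial of degree less than $k$ in $x\cdot\theta_j^\perp$, and $|g_j|\le a_j$.*
- *The function $u_J$ has zero mean on each cell of $\mathcal P_J$, and $|u_J|\le C\ell_J^2$.*

*Proof.* Put $D_{j,d}=\partial_{\theta_{j+1}}\cdots\partial_{\theta_{j+d}}$ for $0\le d<k$, with $D_{j,0}$ the identity. All derivatives are taken inside cells.

Given $u_{j-1}$, choose $g_j=p(x\cdot\theta_j^\perp)$ on each $P\in\mathcal P_j$ so that $u_j=u_{j-1}-g_j$ satisfies
$$\int_PD_{j,d}u_j=0,\qquad0\le d<k.$$
Since $D_{j,d}g_j$ is a nonzero multiple of $p^{(d)}$, this is an invertible triangular system for the coefficients of $p$.

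We claim that, uniformly in $j\ge0$,
$$|D_{j,d}u_j|\le C\,\ell_j\ell_{j-1}\cdots\ell_{j-k+d+1}\qquad(k-d\text{ factors}).\tag{5}$$
The case $j=0$ follows from Proposition 1. For $j\ge1$, the function $D_{j,d}u_j$ vanishes somewhere in each cell. It is therefore enough to bound its gradient by $C\ell_{j-1}\cdots\ell_{j-k+d+1}$.

We use descending induction on $d$, for all $j$ at once. For $d=k-1$, the gradient is bounded because $\nabla^ku_j=\nabla^ku_0$. For $d\le k-2$, the vectors $\theta_j$ and $\theta_{j+d+1}$ form a basis. As $\partial_{\theta_j}g_j=0$, we have
$$\partial_{\theta_j}D_{j,d}u_j=D_{j-1,d+1}u_{j-1},\qquad\partial_{\theta_{j+d+1}}D_{j,d}u_j=D_{j,d+1}u_j.$$
Both terms obey the required bound, since $(\ell_j)$ is nonincreasing. The induction has only $k$ steps, so the constant in (5) does not depend on $j$.

Taking $d=0$ gives $|g_j|\le|u_{j-1}|+|u_j|\le C\ell_{j-1}\cdots\ell_{j-k}$, and (4) applies. It also gives $|u_J|\le C\ell_J\ell_{J-1}=C\ell_J^2$. ∎

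On each cell, $g_j+2a_j$ is a patch with values in $[a_j,3a_j]$. These patches form the *$j$-th fine coat*, whose flux is $O(a_j/\ell_j)=O(\ell_j^\gamma)$.

For small $\ell$, we may take $c=2\sum_ja_j\le\ell$ in Proposition 1. Adding the fine coats to the first coat $\rho-u_0-c$, we obtain a family $\mathcal F$ of patches with
$$\rho=\sum_{g\in\mathcal F}g+u_J,\qquad\sum_{g\in\mathcal F}\operatorname{flux}(g)\le\kappa+\varepsilon+C\ell^\gamma,\qquad\#\mathcal F=o(L).\tag{6}$$

## 4 Drawing the strokes: $\nu$-step

### 4.1 Drawing one patch

Let $g=1_P\,p(x\cdot\theta^\perp)$ be a patch. Let $G$ be a primitive of $p$, and let $U$ be uniform on $[0,1]$. Draw the chord $P\cap\{x\cdot\theta^\perp=y\}$ at each jump of $y\mapsto\lfloor LG(y)+U\rfloor$, with weight $1/L$ per unit length. We call the resulting measure $\nu_g$ the *drawing of $g$ at resolution $L$*. It has at most $L\operatorname{flux}(g)+1$ strokes.

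Let $\zeta(y)=\frac12-\{LG(y)+U\}$, where braces denote the fractional part. For each $y$, it has mean zero and variance $1/12$. View $\zeta$ as a function of $x$ through $y=x\cdot\theta^\perp$. Integration by parts gives $L(\nu_g-g)=A_g+B_g$ almost surely, where
$$\langle A_g,\phi\rangle=-\int_P\zeta\,\partial_{\theta^\perp}\phi,\qquad\langle B_g,\phi\rangle=\int_{\partial P}\zeta\,\phi\;\theta^\perp\!\cdot\mathbf n,\tag{7}$$
and $\mathbf n$ is the outer normal.

We measure these errors in the Hilbert norm
$$\|\sigma\|_*=\sup\Big\{\langle\sigma,\phi\rangle:\int|\nabla\phi|^2d\mu+\Big(\int\phi\,d\mu\Big)^2\le1\Big\},$$
which is equivalent to the dual norm of $H^1(\Omega)$. The next statement is proved in the appendix.

**Proposition 3.** *Fix $N$, and let $L\to\infty$. Let $\nu^0$ be nonnegative measures on $\Omega$ with $\|\nu^0-\mu\|_*\to0$. Suppose that $\nu^0$ dominates the sum of the drawings, at resolution $L$, of at most $N$ patches whose sum is at least $(1-\varepsilon)\rho$. Then $\nu=\nu^0/\nu^0(\Omega)$ satisfies*
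$$W_2(\nu,\mu)\le\frac{1+o(1)}{\sqrt{1-2\varepsilon}}\,\|\nu^0-\mu\|_*+O_N(1/L).$$

### 4.2 The upper bound in Theorem 1

Draw all the patches of (6) with independent shifts $U$, and put $\nu^0=\sum_g\nu_g$.

*Interior terms.* Almost every point lies in at most $J+O_\ell(1)$ of the polygons. By Cauchy–Schwarz and independence,
$$\mathbb E\Big\|\sum_gA_g\Big\|_*^2\le\mathbb E\int_\Omega\frac1\rho\Big|\sum_g1_{P_g}\zeta_g\theta_g^\perp\Big|^2\le\frac{J+O_\ell(1)}{12}\int_\Omega\frac1\rho.\tag{8}$$

*Boundary terms.* The $B_g$ are independent and centered, and each polygon has $O(1)$ edges. Thus
$$\mathbb E\Big\|\sum_gB_g\Big\|_*^2\le C\sum_{g,e}\mathbb E\|B_{g,e}\|_*^2,$$
where $B_{g,e}$ is the contribution of the edge $e$.

After extension to the plane, functions in $H^1(\Omega)$ have traces in $H^{1/2}(\mathbb R)\subset L^4(\mathbb R)$ on every line, with a uniform bound. Hence $\|B_{g,e}\|_*^2\le C|e|^{3/2}$. The first coat contributes $O_\ell(1)$. In the $j$-th fine coat, the edges not lying on $\mathcal G_{\ell_j}$ have total length $O(1/\ell)$. They contribute $O(\ell^{-1}\ell_j^{1/2})$, which is summable in $j$.

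An edge on $\mathcal G_{\ell_j}$ is uniformly transverse to the strokes, so $\zeta$ oscillates along it. With $Z(t)=\{t\}(1-\{t\})/2$, we have
$$\zeta=\frac1{Lp}\,\frac{d}{dy}Z(LG+U).$$
Here $p$ is a polynomial of degree less than $k$ with values in $[a_j,3a_j]$, so $1/p$ has variation at most $k/a_j$. Integrating by parts shows that the integral of $\zeta$ over any subsegment of $e$ is $O(1/(La_j))$. Using Sobolev norms on the line containing $e$,
$$\|B_{g,e}\|_*^2\le C\|\zeta1_e\|_{H^{-1/2}}^2\le C\|\zeta1_e\|_{L^2}\|\zeta1_e\|_{H^{-1}}\le\frac{C\ell_j^{1/2}}{La_j}.$$
These edges contribute at most $C\ell_j^{-5/2-\gamma}/L\le CL^{-1/40}$ per coat. Altogether,
$$\mathbb E\Big\|\sum_gB_g\Big\|_*^2=O_\ell(1).\tag{9}$$

*Conclusion.* The Poincaré inequality on convex cells gives $\|u_J\|_*\le C\ell_J^3=O(L^{-9/8})$. By (8) and (9), some choice of the shifts satisfies
$$L^2\|\nu^0-\mu\|_*^2\le(1+o(1))\frac{\log\log L}{12\log q}\int_\Omega\frac1\rho.$$

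Fix $\ell$ so small that the first coat is at least $(1-\varepsilon)\rho$ and that $C\ell^\gamma<\varepsilon$ in (6). With $L=n/(\kappa+2\varepsilon)$, the drawing has at most $n$ strokes for large $n$. Proposition 3 yields
$$\limsup_{n\to\infty}\frac{n^2e_n^2}{\log\log n}\le\frac{(\kappa+2\varepsilon)^2}{12(1-2\varepsilon)\log q}\int_\Omega\frac1\rho.$$
Let $\varepsilon\to0$ and $q\to\varphi_k$. ∎

## 5 Bounding the Wasserstein distance from below

In this section $k\ge1$. Let $\nu\in\mathcal M_{\Theta,n}$ have total length $L\le\sqrt2\,n$, and put $W=W_2(\nu,\mu)$. At least three quarters of the mass of $\mu$ lies within distance $2W$ of the strokes, so
$$\tfrac34\le\|\rho\|_\infty(4WL+4\pi nW^2).\tag{10}$$
For the lower bounds we may assume $W\le(\log n)/n$. For large $n$, (10) then gives
$$n\le CL\log L,\qquad LW\le C\log L.\tag{11}$$

The proof first splits the transport cost among directions and scales. It then shows that the displacement across the strokes is, up to an affine function, almost integer-valued. This integrality forces a cost of about $1/12$ in many disjoint ranges of scales.

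### 5.1 Splitting the transport cost

Let $T$ be the optimal map from $\mu$ to $\nu$. Set $w=L\sqrt\rho\,(T-\mathrm{id})$, extended by zero, so that $\|w\|_{L^2}=LW$. We use the scales
$$R=L^{-2/3},\qquad s_*=\lfloor\tfrac1{100}\log_2L\rfloor,\qquad h_s=2^s/L\quad(0\le s\le s_*),\qquad H=h_{s_*}.$$

Let $\chi$ be a smooth probability density supported in $(-1,1)$, and let $\chi_R=R^{-1}\chi(\cdot/R)$. For $x\in\Omega$ and $\theta\in\Theta$, use the local coordinates $x+t\theta+y\theta^\perp$ and define
$$v_{x,\theta}(y)=\sqrt{\rho(x)}\int\chi_R(t)\,w(x+t\theta+y\theta^\perp)\cdot\theta^\perp\,dt.$$

For functions of $y$, the variance and the norms $\|\cdot\|_1$, $\|\cdot\|_2$ refer to the uniform probability on $[0,H]$. Let $\Pi_s$ average over the dyadic subintervals of length $h_s$. For $s<s'$, put
$$V_{x,\theta}(s,s')=\|(\Pi_s-\Pi_{s'})v_{x,\theta}\|_2^2.$$
By orthogonality, the sum of these quantities over disjoint ranges $[s,s')$ is at most $\operatorname{Var}v_{x,\theta}$.

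**Proposition 4.** *We have*
$$\sum_{\theta\in\Theta}\int_\Omega\frac{\operatorname{Var}v_{x,\theta}}{\rho(x)}\,dx\le(1+o(1))L^2W^2.$$

*Proof.* By Plancherel's theorem, it suffices to bound by $1+o(1)$ the multiplier
$$\sum_\theta|\hat\chi(R\,\xi\cdot\theta)|^2\Big(1-\operatorname{sinc}^2\frac{H\,\xi\cdot\theta^\perp}2\Big),$$
where $\hat\chi(0)=1$ and $\operatorname{sinc}z=(\sin z)/z$. Each term is at most $1$. For a small $c>0$ and any $\xi\ne0$, all directions but at most one satisfy $|\xi\cdot\theta|\ge c|\xi|$. Their terms are $O((R|\xi|)^{-2}(H|\xi|)^2)=O(H^2/R^2)$. ∎

### 5.2 Mass balance

Let $\Omega'$ be the set of $x$ such that the closed disk $B(x,2R)$ lies in $\Omega$ and contains no endpoint of a stroke. By (11), $|\Omega\setminus\Omega'|=O(L^{-1/3}\log L)$.

For $x\in\Omega'$, consider the $\theta$-strokes meeting the segment $\{t=0,\ |y|\le H\}$. Let $N_{x,\theta}(y)$ be their integer-valued counting function, with a unit jump at the height of each.

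Fix a smooth radial probability density $\omega$ supported in the unit disk, and let $\omega_H=H^{-2}\omega(\cdot/H)$. Let $\beta_{x,\theta}$ be the integral of $\omega_H(\cdot-x)$ along the $\theta$-strokes. Thus
$$\beta_{x,\theta}=\frac1H\int\psi_0\,dN_{x,\theta},\qquad\psi_0(y)=H\int\omega_H(t,y)\,dt,\qquad 0\le\psi_0\le C.\tag{12}$$

**Proposition 5.** *There are slopes $b_{x,\theta}$ such that, for $0\le s\le s_*$,*
$$\int_{\Omega'}\min_{c\in\mathbb R}\big\|\Pi_s(v_{x,\theta}+N_{x,\theta}-b_{x,\theta}\,y)-c\big\|_1\,dx\le C2^{-s}\log^2L,\tag{13}$$
*and*
$$\int_{\Omega'}\Big(\sum_\theta|\beta_{x,\theta}-b_{x,\theta}|+\Big|\sum_\theta\beta_{x,\theta}-L\rho(x)\Big|\Big)dx\le\frac{C\log L}H.\tag{14}$$

*Proof.* We drop the subscripts. Let $\psi$ be Lipschitz and supported in $[-H,H]$, with $\int|\psi'|\le C$ and $\|\psi''\|_{TV}\le C/h_s$. In local coordinates, put $\phi_x=\chi_R(t)\psi(y)$. We compute $L\int\phi_x\,d(\nu-\mu)$ in two ways.

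*Using the map.* This quantity equals $L\int(\phi_x\circ T-\phi_x)\,d\mu$. The $\phi_x$ are translates of one function whose Hessian has total mass $O(1/h_s)$. By Taylor's formula, replacing the quantity by $\int\sqrt\rho\,w\cdot\nabla\phi_x$ makes an error in $L^1(dx)$ of at most
$$CLW^2/h_s\le C2^{-s}\log^2L.$$
Next drop the derivative in $t$ and freeze $\sqrt\rho$ at $x$. This makes a further error $O((H/R+R)\|w\|_{L^1})$ and leaves $\int\psi'v\,dy$.

*Using the strokes.* For $x\in\Omega'$, the $\theta$-strokes contribute $\int\psi\,dN$. Any other stroke meeting the box $\{|t|\le R,\ |y|\le H\}$ has equation $t=t_0+cy$ for all $|y|\le H$, with $|c|\le C$. It contributes
$$\sqrt{1+c^2}\int\chi_R(t_0+cy)\psi(y)\,dy.$$
Including the contribution of $\mu$, we get
$$L\int\phi_x\,d(\nu-\mu)=\int\psi\,dN-\int\psi(y)\tilde b(y)\,dy,\qquad|\tilde b'|\le C(L+n_x/R^2).$$
Here $\tilde b$ does not depend on $\psi$, and $n_x$ is the number of strokes meeting $B(x,2R)$. We have $\int n_x\,dx\le C(LR+nR^2)\le CLR$. Set $b=\tilde b(0)$. Replacing $\tilde b$ by $b$ makes an error $O(LH^2/R)$ in $L^1(dx)$.

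*Comparison.* The last two errors are $O(L^{-3/10})$, while $2^{-s}\ge L^{-1/100}$. Therefore
$$\int_{\Omega'}\Big|\int\psi'(y)\,(v+N-by)\,dy\Big|\,dx\le C2^{-s}\log^2L.\tag{15}$$
To get (13), take $\psi'=(1_{[0,h_s]}-1_I)/h_s$ and average over the dyadic intervals $I$ of length $h_s$.

Now take $\psi=\psi_0$ and $s=s_*$ in (15). This gives $H\int_{\Omega'}|\beta-b|\le C\|w\|_{L^1}+o(1)\le C\log L$. Finally, $\sum_\theta\beta_{x,\theta}=L\,\nu*\omega_H(x)$, and
$$\|L(\nu-\mu)*\omega_H\|_{L^1}\le CLW/H,\qquad L|\rho*\omega_H-\rho|\le CLH\le C/H\ \text{ on }\Omega'.$$
This proves (14). ∎

### 5.3 One of the directions must pay

Fix a small $\eta>0$ and a compact set $E$ in the interior of $\Omega$ on which $D\rho$ does not vanish. Put
$$\lambda=\lceil(\log\log L)^2\rceil,\qquad M=2^\lambda.$$
Call a tuple of integers $s_1,\dots,s_k\ge\lambda$ *admissible* if
$$s':=s_1+\dots+s_k+(2k+1)\lambda\le s_*-\lambda.\tag{16}$$

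**Proposition 6.** *There is an absolute constant $C_0$ such that, for large $L$ and every admissible tuple, the set of $x\in E$ satisfying*
$$V_{x,\theta_i}(s_i,s')<\tfrac1{12}-C_0\eta\quad\text{for all }i\tag{17}$$
*has measure at most $C(\log L)^2M^{-2^{1-k}}$. The constant $C$ may depend on $\eta$ and $E$, but not on the tuple.*

*Proof.* Put $r_i=2^{-s_i}M^{-2}$, $h'=h_{s'}$ and $m=\lceil\eta^{-2}\rceil$. Call $x\in\Omega'$ *regular* if the following hold for every $i$.

- (a) The integrand of (13), for $\theta_i$ and $s_i$, is at most $\eta$.
- (b) The integrand of (14) is at most $M/H$.
- (c) In the coordinates of $(x,\theta_i)$, the rectangle $\{|t|\le Mr_i,\ |y|\le H\}$ contains at most $\eta H/h_{s_i}$ endpoints, counted with multiplicity.

The integral over $x$ of the count in (c) is at most $8nMr_iH=8(n/L)M^{-1}H/h_{s_i}$. By Markov's inequality, the points that are not regular have measure $O((\log L)^2/M)$. It remains to bound the measure of the set $X$ of regular points of $E$ satisfying (17).

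*Step 1: few slopes occur along a line.* Fix $i$, and write $s=s_i$ and $h=h_s$. Let $x_1,\dots,x_m\in X$ lie on a segment of length $Mr_i$ parallel to $\theta_i$. Denote their data in direction $\theta_i$ by $v_j,N_j,b_j$. We claim that the $b_j$ cannot be pairwise at distance at least $m/h'$. Suppose they are.

A stroke counted at $x_j$ but not at $x_1$, or conversely, has an endpoint in the rectangle (c) of $x_1$. So the integer-valued function $N_j-N_1$ has variation at most $\eta H/h$. This has two consequences.

- The function $\Pi_s(N_j-N_1)$ is integer-valued outside a proportion $\eta$ of $[0,H]$.
- By (12) and (b), $|b_j-b_1|h\le C\eta+2Mh/H\le C\eta$.

Put $f_j=(\Pi_s-\Pi_{s'})v_j$ and $F=\Pi_s(b_1y-N_1)-b_1y$. Together with (a), these two facts give
$$f_j(y)\equiv F(y)+c_j(y)+b_jy+d_j(y)\pmod1,\qquad\|d_j\|_1\le C\eta,$$
where $c_j$ is constant on each dyadic interval of length $h'$.

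For an integer $l\ne0$, consider the functions $e^{2\pi\mathrm il(c_j+b_jy)}$. Integrating over each interval of length $h'$ shows that their pairwise inner products have modulus at most $1/(\pi m)$. Their average therefore has $L^2$ norm at most $\sqrt{2/m}$.

Now use the $1$-Lipschitz function
$$\operatorname{dist}(z,\mathbb Z)^2=\frac1{12}+\sum_{l\ne0}\frac{(-1)^l}{2\pi^2l^2}e^{2\pi\mathrm ilz},$$
which is at most $z^2$. We find
$$\frac1m\sum_{j=1}^m\|f_j\|_2^2\ge\frac1{12}-C\eta-\frac16\sqrt{\frac2m}\ge\frac1{12}-C_0\eta.$$
This defines $C_0$ and contradicts (17), which proves the claim.

*Step 2: a coloring.* For $z\in\mathbb R^2$, consider the points
$$z_a=z+\sum_ia_ir_i\theta_i,\qquad a\in\{1,\dots,M\}^k.$$
On each line of the index grid in direction $i$, consider the slopes $b_{z_a,\theta_i}$ with $z_a\in X$. Choose a maximal $m/h'$-separated family among them. By Step 1, it has fewer than $m$ members. Label each such index $a$ by the rank of a member within $m/h'$ of its slope.

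The $k$ labels color $\{a:z_a\in X\}$ with at most $m^k$ colors. If two indices of the same color differ only in coordinate $i$, their $\theta_i$-slopes differ by at most $2m/h'$.

*Step 3: no color contains a box.* Suppose that a color class contains $\prod_i\{a_i^0,a_i^1\}$, with $a_i^0<a_i^1$. Let $\Delta$ denote the alternating sum over its vertices.

By (b), we may replace $L\rho$ by $\sum_ib_{\cdot,\theta_i}$ at each vertex, with an error at most $M/H\le1/h'$. For the $i$-th term, pair the vertices along coordinate $i$. This gives
$$L|\Delta\rho|\le2^k(1+km)/h'.$$

On the other hand, $\Delta\rho$ is the integral of $D\rho(z+\sum_it_i\theta_i)$ over $\prod_i[a_i^0r_i,a_i^1r_i]$. All these points lie within $kM^{-2}$ of one point of $E$. There $D\rho$ has a fixed sign and modulus at least $c_E>0$. By (16),
$$L|\Delta\rho|\ge c_EL\,r_1\cdots r_k=c_EM/h'.$$
The two bounds are incompatible for large $L$.

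*Step 4: counting.* Erdős's theorem [12] states that a subset of $\{1,\dots,M\}^k$ containing no product of $k$ two-element sets has at most $C_kM^{k-2^{1-k}}$ elements. Hence, for every $z$,
$$\#\{a:z_a\in X\}\le C_km^kM^{k-2^{1-k}}.$$
The left side vanishes for $z$ outside a fixed bounded set, and its integral in $z$ is $M^k|X|$. Thus $|X|\le CM^{-2^{1-k}}$. ∎

### 5.4 The lower bound in Theorem 1

There are at most $s_*^k$ admissible tuples, and $M$ grows faster than every power of $\log L$. So, outside a subset of $E$ of measure $o(1)$, condition (17) fails for all admissible tuples at once.

Fix such an $x$ and start from $s_1=\dots=s_k=\lambda$. While the tuple is admissible, choose $i$ with
$$V_{x,\theta_i}(s_i,s')\ge\tfrac1{12}-C_0\eta,$$
and replace $s_i$ by $s'$. For each direction, the ranges of scales selected in this way are disjoint.

Let $t_1<t_2<\cdots$ be the successive values of $s'$, and put $t_j=\lambda$ for $j\le0$. The entries of the current tuple are earlier terms of this sequence with distinct indices. Therefore
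$$t_j\le t_{j-1}+\dots+t_{j-k}+(2k+1)\lambda.\tag{18}$$

For $k\ge2$, the numbers $t_j+(2k+1)\lambda$ satisfy (18) without its last term. It follows that $t_j\le C\lambda\varphi_k^j$. The procedure thus lasts at least
$$\frac{\log(s_*/\lambda)}{\log\varphi_k}-C=(1-o(1))\frac{\log\log L}{\log\varphi_k}$$
steps. Summing the contributions and applying Proposition 4, we obtain
$$\liminf\frac{L^2W^2}{\log\log L}\ge\frac{1/12-C_0\eta}{\log\varphi_k}\int_E\frac1\rho.\tag{19}$$

It remains to compare $L$ with $n$. Let $\nu_i$ be the part of $\nu$ drawn in direction $\theta_i$. Since each stroke has two endpoints,
$$\frac12\sum_i\|\partial_{\theta_i}\nu_i\|_{TV}\le\frac nL.$$
As $W\to0$, any joint weak limit of the $\nu_i$ consists of nonnegative measures summing to $\mu$. It is therefore admissible in (3), and lower semicontinuity gives $\liminf n/L\ge\kappa$. Moreover, $\log\log L\sim\log\log n$ by (11).

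Apply (19) to almost optimal measures, let $\eta\to0$, and let $E$ exhaust $\{D\rho\ne0\}$ up to a null set. This completes the proof of Theorem 1. ∎

## 6 Links with other models

### 6.1 Proof of Theorem 2

Inequality (10) holds for every probability measure supported on $n$ segments of total length $L\le\sqrt2\,n$. It gives $e_n\ge e_n^{\rm free}\ge c/n$.

*Free widths.* Use the decomposition (6) with two directions and a fixed small $\ell$. Draw the first coat at resolution $L$, and the $j$-th fine coat at resolution $L_j=L\ell_j^{-\gamma/2}$. By (4), the number of strokes is $O(L+\sum_jL_j\ell_j^\gamma)=O(L)$.

The interior terms now contribute $O(L^{-2}+\sum_jL_j^{-2})=O(L^{-2})$ to $\mathbb E\|\nu^0-\mu\|_*^2$. The boundary estimates only improve, since $L_j\ge L$. Proposition 3 gives $e_n^{\rm free}=O(1/n)$.

*Degenerate densities.* If $D\rho\equiv0$, then $\partial_{\theta_2}\cdots\partial_{\theta_k}\rho$ is a continuous function of $x\cdot\theta_1^\perp$, because $\Omega$ is convex. Subtract from $\rho$ the appropriate multiple of a $(k-1)$-fold primitive of that function. By induction on $k$, we get $\rho=\sum_ip_i(x\cdot\theta_i^\perp)$ with continuous $p_i$.

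On each square of a fine enough fixed grid, adding constants of sum zero makes all the $p_i$ positive. Thus $\rho$ is a fixed finite sum of patches. Formula (7) and Proposition 3, which do not use $k\geq2$, give $e_n=O(1/n)$.

*One direction.* For $k=1$, inequality (18) gives $t_j\le(3j+1)\lambda$. The procedure of Section 5.4 then lasts at least $cs_*/\lambda$ steps. Taking $E$ of positive measure and $\eta$ small, we obtain $L^2W^2\ge c\log L/(\log\log L)^2$. We conclude with (11) and $L\le\sqrt2\,n$. ∎

### 6.2 Comparison

For a smooth positive nondegenerate density, the models compare as follows.

| Drawing with $n$ elements | Optimal $W_2$ error |
|---|---|
| Dots [2] | $\asymp n^{-1/2}$ |
| One pen, one direction | at least $(\log n)^{1/2-o(1)}/n$ |
| One pen, $k\ge2$ directions | $\sim C\sqrt{\log\log n}/n$, with $C$ given by Theorem 1 |
| Free widths, two or arbitrary directions | $\asymp1/n$ |

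The second direction changes the order of the error, while each further direction affects only the constant. The iterated logarithm is the price of using a single pen.

**Remark 2 (Scope).** The set $\Theta$ is fixed as $n\to\infty$, and the lengths of the strokes are free. For equal widths and completely unrestricted directions, our results place the error between $c/n$ and $C\sqrt{\log\log n}/n$. We do not determine its exact order.

## Appendix A. Proof of Proposition 3

Testing against constants gives $\nu^0(\Omega)\to1$. Testing against functions of zero $\mu$-mean gives
$$\|\nu-\mu\|_*\le\|\nu^0-\mu\|_*/\nu^0(\Omega).$$

Let $\tau=A/L$, with $A$ to be fixed. Let $K$ be the operator that extends by even reflection across the sides of $\Omega$ and averages over $x+[-\tau,\tau]^2$. It is a symmetric Markov operator that moves mass by at most $\sqrt2\,\tau$. It satisfies $|\nabla K\phi|^2\le K(|\nabla\phi|^2)$ and $|K\rho-\rho|\le C\tau$. By duality,
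$$\|K\nu-\mu\|_*\le(1+C\tau)\|\nu-\mu\|_*+C\tau.$$

For a patch $g$ and a convex set $Q$, we have
$$\Big|\nu_g(Q)-\int_Qg\Big|\le\frac{\operatorname{diam}Q}L.$$
Indeed, $L$ times the difference is the integral of the chord length of $P\cap Q$ against $d\zeta$. The superlevel sets of the chord length are intervals, and $d\zeta$ gives each interval a mass of modulus at most $1$.

A reflected square folds into at most four rectangles. Hence
$$K\nu^0\ge(1-\varepsilon)K\rho-CN/A.$$
For a large fixed $A$ and large $L$, it follows that $K\nu\ge(1-2\varepsilon)\rho$.

By the Riesz representation theorem, there is $f$ with $K\nu-\rho=-\operatorname{div}(\rho\nabla f)$, zero boundary flux, and $\int|\nabla f|^2d\mu=\|K\nu-\mu\|_*^2$. The linear interpolation from $\rho$ to $K\nu$ solves the continuity equation with momentum $\rho\nabla f$. Its density stays above $(1-2\varepsilon)\rho$. The Benamou–Brenier formula [17] bounds $W_2^2$ by the kinetic energy of this path, so
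$$W_2^2(\mu,K\nu)\le\frac{\|K\nu-\mu\|_*^2}{1-2\varepsilon}.$$
The triangle inequality and $W_2(K\nu,\nu)\le\sqrt2\,\tau$ finish the proof. ∎
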